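# Muon with Frobenius Normalization: Constant Newton–Schulz Depth and a Sharp Floor Threshold in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon divides its momentum by its Frobenius norm, floored at a constant $c$, and then applies five Newton–Schulz steps with tuned coefficients. The nonsmooth guarantee of Li and Tsuchiya (2026) instead uses a fixed normalization, Taylor coefficients, almost surely bounded gradients, and a depth of order $\log(1/\varepsilon)$. We show that if the normalized momentum is written back to the buffer, none of these is needed. At every fixed depth, with tuned or Taylor coefficients and only a second-moment bound $\Gamma^2$, Muon finds a $(\rho,\varepsilon)$-stationary point using $O(\rho^{-1}\varepsilon^{-3})$ stochastic gradients. For matrices with smaller dimension $r$, depth $O(\log r)$ also preserves the linear dependence on $r$. We then analyze Frobenius normalization without the write-back, for Taylor coefficients. It attains the same rate when $c\ge\sqrt{\Gamma\varepsilon}$, and loses a factor $\Gamma\varepsilon/c^2$ when $\varepsilon\le c\le\sqrt{\Gamma\varepsilon}$. A lower bound shows that, within the online-to-nonconvex conversion, no positive depth and no momentum parameter avoids this loss.

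## 1 Introduction

Muon (Jordan et al., 2024) updates a matrix parameter along an approximately orthogonalized momentum. The momentum is first divided by its Frobenius norm, which places its singular values in $[0,1]$. A quintic matrix polynomial is then applied a few times to move them toward one.

Li and Tsuchiya (2026) showed that stopping this iteration early helps on nonsmooth objectives. The truncated iteration is the gradient of a smooth potential, so it defines a stable online learner. The online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023) then gives a $(\rho,\varepsilon)$-stationary point after

$$
O\left(\frac{r\Gamma^2\Delta_{\mathcal L}}{\rho\varepsilon^3}+\frac{r\Gamma^2}{\varepsilon^2}\right)
$$

stochastic gradients, where $\Delta_{\mathcal L}$ is the initial gap.

Their theorem divides the momentum by an almost sure gradient bound $G_{\rm op}$. Near stationarity the momentum is far smaller than $G_{\rm op}$, and $\Theta(\log(rG_{\rm op}/\varepsilon))$ steps are spent amplifying it. Frobenius normalization would avoid this, but a scale that moves with the momentum breaks the potential argument. Li and Tsuchiya leave data-dependent normalization open, together with tuned coefficients and the removal of random query points and averaging. We therefore ask:

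> *What does Frobenius normalization cost on nonsmooth objectives, and can it make a fixed number of Newton–Schulz steps sufficient at every accuracy?*

### 1.1 Contributions of this paper

We study the normalization $M/\max\{c,\|M\|_F\}$ in two forms. The *standard* form leaves the momentum buffer unchanged. The *in-place* form also rescales the buffer. Let $T_\star:=r\Gamma^2\Delta_{\mathcal L}/(\rho\varepsilon^3)$.

**Theorem 1.1** (Informal version of Theorems 5.2, 5.3 and 6.1). *Suppose the stochastic gradients are unbiased with second moment at most $\Gamma^2$.*

1. *With in-place normalization and any number $q$ of tuned or Taylor steps, Muon finds a $(\rho,\varepsilon)$-stationary point using $O((1+\sqrt{r/\Lambda})\,T_\star)$ gradients. Here $\Lambda=3.4445^q$ or $\Lambda=(15/8)^q$, respectively.*
2. *With standard normalization, a floor $c\ge\varepsilon$, and logarithmically many Taylor steps, $O(\max\{1,\Gamma\varepsilon/c^2\}\,T_\star)$ gradients suffice.*
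3. *For $\varepsilon\le c\le\sqrt{\Gamma\varepsilon}$ and small $\rho,\varepsilon$, the second bound is tight over all positive depths, all momentum parameters $\beta$, and all step sizes $D\le(1-\beta)\rho$.*

The first statement strengthens the main theorem of Li and Tsuchiya (2026), as the table shows. Our upper bounds also return an iterate rather than an average. If the step length is randomized, they use gradients at the iterates only.

| | Normalization | Coefficients | Needs $G_{\rm op}$ | Depth | Gradients |
|---|---|---|---|---|---|
| Li and Tsuchiya | fixed | Taylor | yes | $O(\log(rG_{\rm op}/\varepsilon))$ | $O(T_\star+r\Gamma^2/\varepsilon^2)$ |
| Theorem 5.2 | in place | tuned or Taylor | no | $O(\log r)$ | $O(T_\star)$ |
| Theorem 5.2 | in place | tuned | no | $5$ | $O((1+\sqrt r/22)T_\star)$ |
| Theorem 5.3 | standard, $c=\sqrt{\Gamma\varepsilon}$ | Taylor | no | $O(\log(r\Gamma/\varepsilon))$ | $O(T_\star)$ |
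| Theorems 5.3, 6.1 | standard, $c=\varepsilon$ | Taylor | no | best $q\ge1$ | $\Theta(T_\star\Gamma/\varepsilon)$ |

**Technical contributions.** The conversion does not need sublinear regret. It is enough to bound the averaged gradient by a *multiple* of the decrease of the objective. In-place normalization discards part of the momentum, and we show that the potential drops by a fixed fraction of the nuclear norm of the discarded part. This argument uses no convexity, so it covers the nonmonotone tuned polynomial.

Under standard normalization, the momentum can traverse a closed loop along which the objective rises. Suppressing such loops requires a large depth, which in turn requires momentum very close to one. The same balance gives both the upper and the lower bound.

### 1.2 Related work

**Muon optimizer.** Finite Newton–Schulz has been analyzed on smooth objectives by Kim and Oh (2026), and with tuned coefficients by Wang et al. (2026) and Peng et al. (2026). Without smoothness, Parshakova et al. (2026) and Lai et al. (2026) give counterexamples for Muon with constant momentum. Lai et al. also prove asymptotic convergence under a momentum schedule and vanishing polar error.

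**Newton–Schulz and spectral potentials.** The closest work is Li and Tsuchiya (2026). We use their smoothed potential, which follows Abernethy et al. (2014), and their estimates for the Taylor polynomial. Their general regret bound permits scales satisfying $C_{t+1}\ge\beta C_t$, a condition that $\|M_t\|_F$ can violate. Adding a potential of the momentum to the objective is also the basis of the Lyapunov analysis of Chen et al. (2024).

**Online-to-nonconvex conversion.** Discounting and exponential step lengths come from Zhang and Cutkosky (2024). Jiang et al. (2026) developed the matrix setting and obtained the rate $\rho^{-1}\varepsilon^{-3}$ for Pion and Leon, which replace the Muon update. This rate is optimal for Goldstein stationarity (Cutkosky et al., 2023; Kornowski, 2026), and we do not improve its exponents. At depth zero, our in-place method is a discounted form of the projected online gradient descent used by Cutkosky et al.

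## 2 Optimization setting and the Muon update

**Notation.** Matrices lie in $\mathbb R^{m\times n}$ with $r:=m\le n$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a thin singular value decomposition $M=U\operatorname{diag}(\sigma_i)V^\top$ and a function $h$ with $h(0)=0$, let $\mathcal H_h(M):=U\operatorname{diag}(h(\sigma_i))V^\top$. Throughout, $\alpha:=1-\beta$ and $\bar c:=\max\{c,\varepsilon\}$.

### 2.1 Objective and stationarity

**Assumption 2.1.** The objective $\mathcal L$ is differentiable and $\Delta_{\mathcal L}:=\mathcal L(W_0)-\inf\mathcal L<\infty$. Queried at $W$, the oracle uses fresh randomness and returns $G$ with $\mathbb E[G\mid W]=\nabla\mathcal L(W)$ and $\mathbb E[\|G\|_F^2\mid W]\le\Gamma^2$.

In particular, $\|\nabla\mathcal L(W)\|_*\le\sqrt r\,\Gamma$ for all $W$.

**Definition 2.2** (Jiang et al., 2026). Let $\|\nabla\mathcal L(W)\|_*^{[\rho]}$ be the infimum of $\|\mathbb E_{Y\sim p}\nabla\mathcal L(Y)\|_*$ over finitely supported distributions $p$ with $\mathbb E_pY=W$ and $\mathbb E_p\|Y-W\|_{\rm op}\le\rho$. The point $W$ is *$(\rho,\varepsilon)$-stationary* if this infimum is at most $\varepsilon$.

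### 2.2 Muon with Frobenius normalization

A Newton–Schulz step with polynomial $a_1x+a_3x^3+a_5x^5$ maps $Y$ to $a_1Y+a_3YY^\top Y+a_5(YY^\top)^2Y$. The Taylor polynomial and the tuned polynomial of Jordan et al. (2024) are

$$
f(x)=\tfrac{15}8x-\tfrac54x^3+\tfrac38x^5,\qquad
\tilde f(x)=3.4445x-4.7750x^3+2.0315x^5 .
$$

Their slopes at zero are $A:=15/8$ and $\tilde A:=3.4445$.

**Algorithm 1** (Muon with Frobenius normalization). The inputs are $W_0$, momentum $\beta\in(0,1)$, step size $D>0$, floor $c>0$, depth $q\ge0$, and an even horizon $T$. Set $M_0=0$. For $t=1,\dots,T$:

1. Apply $q$ Newton–Schulz steps to $M_{t-1}/\max\{c,\|M_{t-1}\|_F\}$, and multiply the result by $-D$ to obtain $X_t$.
2. Move by one of the following rules, fixed for the whole run.
   - **(U)** Set $W_t=W_{t-1}+X_t$ and $\widetilde W_t=W_{t-1}+u_tX_t$, with $u_t\sim\operatorname{Unif}[0,1]$.
   - **(E)** Set $W_t=\widetilde W_t=W_{t-1}+s_tX_t$, with $s_t\sim\operatorname{Exp}(1)$.
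3. Query $G_t$ at $\widetilde W_t$ and set $M_t^+=\beta M_{t-1}+\alpha G_t$.
4. Set $M_t=M_t^+$ (*standard*) or $M_t=cM_t^+/\max\{c,\|M_t^+\|_F\}$ (*in place*).

Return $W_\tau$, with $\tau$ uniform on $\{T/2,\dots,T-1\}$.

Let $h$ be the $q$-fold composition of the polynomial on $[0,1]$, extended by $h(x)=h(1)$ for $x>1$. Then Step 1 reads

$$
X_{t+1}=-D\,\mathcal H_h(M_t/C_t),\qquad C_t:=\max\{c,\|M_t\|_F\}. \tag{1}
$$

## 3 Discounted online-to-nonconvex conversion

This section reduces stationarity to a bound on the discounted gradient average

$$
S_t:=\alpha\sum_{i=1}^t\beta^{t-i}G_i .
$$

We first observe that the centering condition in Definition 2.2 costs only a factor of two in the radius. This is why an iterate can be returned.

**Lemma 3.1.** *Under Assumption 2.1, if $p$ is finitely supported and $\mathbb E_p\|Y-W\|_{\rm op}\le\rho/2$, then $\|\nabla\mathcal L(W)\|_*^{[\rho]}\le\|\mathbb E_p\nabla\mathcal L(Y)\|_*$. Moreover, if $\Delta_{\mathcal L}\le\rho\varepsilon/2$, then $W_0$ is $(\rho,\varepsilon)$-stationary.*

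*Proof.* Let $V=\mathbb E_p[Y-W]$. Give weight $1-\eta$ to $p$ and weight $\eta$ to the point $W-(1-\eta)V/\eta$. The mixture has mean $W$ and average distance at most $\rho$ from $W$. Gradients are bounded, so letting $\eta\downarrow0$ proves the first claim.

The second claim is the descent argument of Goldstein (1977). Suppose the convex hull of $\{\nabla\mathcal L(Y):\|Y-W_0\|_{\rm op}\le\rho/2\}$ has nuclear distance $\varepsilon'>\varepsilon$ from zero. Separation gives $U$ with $\|U\|_{\rm op}\le1$ and $\langle\nabla\mathcal L(Y),U\rangle\ge\varepsilon'$ on this ball. Then $\mathcal L(W_0-\rho U/2)\le\mathcal L(W_0)-\rho\varepsilon'/2<\inf\mathcal L$, a contradiction. Now apply the first claim. ∎

We may therefore assume $\Delta_{\mathcal L}>\rho\varepsilon/2$ and $\varepsilon\le\sqrt r\,\Gamma$ in all upper bounds.

**Lemma 3.2.** *Under Assumption 2.1, let $D=\alpha\rho/5$ and $T\ge2/\alpha$, and suppose $\|X_t\|_{\rm op}\le5D/4$ for all $t$. Under either rule (U) or rule (E),*

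$$
-\sum_{t=1}^T\mathbb E\langle G_t,X_t\rangle\le\Delta_{\mathcal L}, \tag{2}
$$

$$
\mathbb E\|\nabla\mathcal L(W_\tau)\|_*^{[\rho]}\le\frac4T\sum_{t=0}^{T-1}\mathbb E\|S_t\|_*+3\Gamma\sqrt{r\alpha}. \tag{3}
$$

*Proof.* Condition on the past and let $\ell(u)=\mathcal L(W_{t-1}+uX_t)$, a Lipschitz function. Under (U), $\ell(1)-\ell(0)=\mathbb E\ell'(u_t)$. Under (E),

$$
\mathbb E[\ell(s_t)-\ell(0)]=\int_0^\infty\ell'(u)e^{-u}\,du=\mathbb E\ell'(s_t).
$$

In both cases $\mathbb E[\mathcal L(W_t)-\mathcal L(W_{t-1})]=\mathbb E\langle G_t,X_t\rangle$. Summing gives (2).

Fix $t\ge T/2$, so that $1-\beta^t\ge1/2$. Let $p$ give weight $\alpha\beta^{t-i}/(1-\beta^t)$ to $\widetilde W_i$ for $i\le t$. The indices $i\le j$ have total weight at most $\beta^{t-j}$. Setting $s_j=1$ under (U), we obtain

$$
\mathbb E_p\|Y-W_t\|_{\rm op}\le\frac{\alpha\rho}4\sum_{j\le t}\beta^{t-j}s_j .
$$

The sum has mean and variance at most $1/\alpha$. By Chebyshev's inequality, it exceeds $2/\alpha$ with probability at most $\alpha$. Outside that event, Lemma 3.1 gives

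$$
\|\nabla\mathcal L(W_t)\|_*^{[\rho]}\le2\|S_t\|_*+2\|\xi_t\|_*,\qquad
\xi_t:=\alpha\sum_{i\le t}\beta^{t-i}\bigl(G_i-\nabla\mathcal L(\widetilde W_i)\bigr).
$$

Martingale differences are orthogonal, so $\mathbb E\|\xi_t\|_F^2\le\alpha\Gamma^2$ and $\mathbb E\|\xi_t\|_*\le\Gamma\sqrt{r\alpha}$. The exceptional event contributes at most $\alpha\sqrt r\,\Gamma$. Averaging over $t$ proves (3). ∎

## 4 Momentum bounds for a general spectral map

This section bounds the right side of (3) for the update (1) with a general map $h$. We keep the hypotheses of Lemma 3.2.

**Assumption 4.1.** For some $\Lambda\ge1$, the map $h:[0,\infty)\to[0,5/4]$ is $\Lambda$-Lipschitz, $h(0)=0$, and $h(x)\ge\frac13\min\{\Lambda x,1\}$.

The map need not be monotone, and it need not approach one.

### 4.1 Bounds for the two normalizations

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and let $\theta:=c/\Lambda$ and $\chi:=1+\sqrt{r/\Lambda}$. With in-place normalization,*

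$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|S_t\|_*\le\frac{6\chi\Delta_{\mathcal L}}{DT}+\frac{12\chi\alpha\Gamma^2}{\theta}+\frac{r\theta}{4\chi}.
$$

The last two terms are the stability and penalty terms. They depend on $c$ and $\Lambda$ only through $\theta/\chi$, so the floor can balance them at any depth.

**Theorem 4.3.** *Suppose Assumption 4.1 holds, $h$ is nondecreasing, $h\le1$, and $\int_0^\infty(1-h)\le1/\Lambda$. If $\Lambda\ge64r\max\{\bar c/\varepsilon,\Gamma/\bar c\}$, then with standard normalization,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|S_t\|_*\le\frac{2\Delta_{\mathcal L}}{DT}+\frac{4\alpha\Lambda\Gamma^2}{c}+\frac\varepsilon{16}.
$$

### 4.2 The smoothed potential

Following Li and Tsuchiya (2026), define

$$
\Phi_C(M):=C\sum_{i=1}^r\phi\bigl(\sigma_i(M)/C\bigr)\ge0,\qquad\phi(x):=\int_0^xh .
$$

We use two known facts.

- If $\varphi$ is even, convex and differentiable, then $M\mapsto\sum_i\varphi(\sigma_i(M))$ has gradient $\mathcal H_{\varphi'}(M)$ (Lewis, 1995).
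- If $h$ is real valued and $\Lambda$-Lipschitz with $h(0)=0$, then $\mathcal H_h$ is $\Lambda$-Lipschitz in the Frobenius norm (Andersson et al., 2016).

Apply the first fact to $\phi(|x|)+\Lambda x^2/2$ and subtract the quadratic. This gives $\nabla\Phi_C(M)=\mathcal H_h(M/C)$, which is $(\Lambda/C)$-Lipschitz by the second fact.

Write $M=M_{t-1}$ and $C=C_{t-1}\ge c$. Since $M_t^+-M=\alpha(G_t-M)$ and $X_t=-D\nabla\Phi_C(M)$,

$$
\Phi_C(M_t^+)\le\Phi_C(M)-\frac\alpha D\langle G_t,X_t\rangle-\alpha\langle M,\nabla\Phi_C(M)\rangle+\frac{\alpha^2\Lambda}{2c}\|G_t-M\|_F^2. \tag{4}
$$

Under both normalizations $\|M_t\|_F\le\|M_t^+\|_F$, so convexity and induction give $\mathbb E\|M_t\|_F^2\le\Gamma^2$. The last term of (4) therefore has expectation at most $2\alpha^2\Lambda\Gamma^2/c$.

### 4.3 Proof of Theorem 4.2

Here $C_t=c$ for all $t$. Write $\Phi=\Phi_c$, and let

$$
J(M):=\sum_i\min\{\sigma_i(M),\ \sigma_i(M)^2/\theta\}.
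$$

Assumption 4.1 gives $\langle M,\nabla\Phi(M)\rangle\ge J(M)/3$. Split the singular values at $\theta$ and apply Cauchy–Schwarz to the small ones. Together with the AM–GM inequality, this gives

$$
\|M\|_*\le J(M)+\sqrt{r\theta J(M)}\le2\chi J(M)+\frac{r\theta}{4\chi}. \tag{5}
$$

If $\|M\|_F\ge c$, then $\max\{\sigma_i,\theta\}\le\|M\|_F$ for every $i$, so $J(M)\ge\|M\|_F\ge c=\Lambda\theta$. The first inequality in (5) then yields

$$
\|M\|_*\le\chi J(M)\qquad\text{whenever }\|M\|_F\ge c. \tag{6}
$$

Let $Z_t:=M_t^+-M_t$ be the discarded momentum. If $Z_t\ne0$, then $\|M_t\|_F=c$ and $M_t^+=\lambda M_t$ for some $\lambda>1$. Applying (6) along this ray,

$$
\Phi(M_t^+)-\Phi(M_t)=\int_1^\lambda\frac{\langle uM_t,\nabla\Phi(uM_t)\rangle}{u}\,du\ge\frac{(\lambda-1)\|M_t\|_*}{3\chi}=\frac{\|Z_t\|_*}{3\chi}.
$$

The resulting inequality is trivial when $Z_t=0$. Insert it into (4), take expectations, and sum over $t$. By (2), $\Phi(M_0)=0$ and $\Phi\ge0$,

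$$
\frac1T\sum_{t=1}^T\mathbb E\left[\frac{\|Z_t\|_*}\alpha+\chi J(M_{t-1})\right]\le3\chi\left(\frac{\Delta_{\mathcal L}}{DT}+\frac{2\alpha\Gamma^2}\theta\right). \tag{7}
$$

Finally, $S_t=M_t+\sum_{i\le t}\beta^{t-i}Z_i$ by induction. Hence

$$
\sum_{t=0}^{T-1}\|S_t\|_*\le\sum_{t=0}^{T-1}\|M_t\|_*+\frac1\alpha\sum_{t=1}^T\|Z_t\|_* .
$$

Combining this with (5) and (7) proves the theorem. ∎

### 4.4 Proof of Theorem 4.3

Here $S_t=M_t=M_t^+$, and we must account for the moving scale. We have $\partial_C\Phi_C(M)=-\sum_i\psi(\sigma_i(M)/C)$, where

$$
\psi(x):=xh(x)-\phi(x)=\int_0^x\bigl(h(x)-h(u)\bigr)\,du\in[0,1/\Lambda].
$$

Thus only a decrease of the scale can raise the potential, and the scale can decrease only from above the floor. With $M=M_{t-1}$, $C=C_{t-1}$ and $I=\mathbf 1\{\|M\|_F>c\}$,

$$
\Phi_{C_t}(M_t)-\Phi_C(M_t)\le\frac r\Lambda(C-C_t)_+\le\frac{\alpha r}\Lambda\,I\,\|G_t-M\|_F. \tag{8}
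$$

The right side has conditional expectation at most $(\alpha r/\Lambda)(\Gamma I+\|M\|_*)$.

Next, $x(1-h(x))\le\int_0^x(1-h)\le1/\Lambda$, and $C\le c+\|M\|_*$. Therefore

$$
\langle M,\nabla\Phi_C(M)\rangle\ge\|M\|_*-\frac r\Lambda\bigl(c+\|M\|_*\bigr).
$$

Since $\bar cI\le\|M\|_*+\varepsilon$, the hypothesis on $\Lambda$ bounds the combined error by

$$
\frac r\Lambda\bigl(c+2\|M\|_*+\Gamma I\bigr)\le\frac{\varepsilon+2\|M\|_*+\bar cI}{64}\le\frac\varepsilon{32}+\frac{\|M\|_*}2 .
$$

Add (4) and (8), take expectations, sum, and use (2). This gives

$$
\frac1{2T}\sum_{t=0}^{T-1}\mathbb E\|M_t\|_*\le\frac{\Delta_{\mathcal L}}{DT}+\frac{2\alpha\Lambda\Gamma^2}c+\frac\varepsilon{32}. \qquad∎
$$

## 5 Muon with finite Newton–Schulz

### 5.1 The Taylor and tuned spectral maps

Part (i) of the next lemma is essentially due to Li and Tsuchiya (2026). Invariant intervals for $\tilde f$ also appear in Peng et al. (2026).

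**Lemma 5.1.** *Let $q\ge0$.*

*(i) The Taylor map satisfies Assumption 4.1 with $\Lambda=A^q$. It is nondecreasing and concave, and $1-(1-x)^\Lambda\le h(x)\le1$ on $[0,1]$. In particular, $\int_0^\infty(1-h)\le1/\Lambda$.*

*(ii) The tuned map satisfies Assumption 4.1 with $\Lambda=\tilde A^q$.*

*Proof.* (i) We have $f(0)=0$, $f(1)=1$ and $f'(x)=A(1-x^2)^2$. This gives monotonicity, concavity and the Lipschitz bound. The binomial series gives $1+\frac98x+\frac38x^2\le(1-x)^{-9/8}$ on $[0,1)$, so

$$
1-f(x)=(1-x)^3\left(1+\tfrac98x+\tfrac38x^2\right)\le(1-x)^A.
$$

Iterating yields $1-h(x)\le(1-x)^\Lambda\le e^{-\Lambda x}$, which implies the remaining claims.

(ii) The derivative $\tilde f'(x)=3.4445-14.325x^2+10.1575x^4$ is a convex quadratic in $x^2$, with minimum above $-1.61$. Its positive zeros are $x_-\approx0.5545$ and $x_+\approx1.0501$. To three decimals,

$$
\tilde f(0.4)=1.093,\quad\tilde f(x_-)=1.202,\quad\tilde f(x_+)=0.682,\quad\tilde f(1.21)=0.978 .
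$$

Hence $\tilde f$ maps $[0,1.21]$ into itself, so $0\le h\le5/4$. Also $\tilde f>1/2$ on $[0.4,1.21]$.

For the Lipschitz bound, evaluating $\tilde f'$ at the endpoints gives

$$
|\tilde f'|\le\tilde A\ \text{ on }[0,1.18],\qquad|\tilde f'|\le4.25\ \text{ on }[1.18,1.21],\qquad|\tilde f'|\le1.61\ \text{ on }[0.4,x_+].
$$

In an orbit starting in $[0,1]$, each point above $1.18$ has its predecessor in $(0.4,x_+)$. Pair each such point with its predecessor. The pairs are disjoint, and each contributes at most $4.25\cdot1.61<\tilde A^2$ to the chain rule. Thus $|h'|\le\tilde A^q$.

For the lower bound, let $g_0(x)=\tilde Ax/(1+2(\tilde A-1)x)$. On $[0,0.4]$ we have $\tilde f(x)\ge\tilde Ax(1-0.56x)\ge g_0(x)$. So $\tilde f\ge\min\{g_0,1/2\}$ on $[0,1.21]$.

The function $g_0$ is increasing, and $\nu(y):=y/(1+2y)<1/2$ satisfies $g_0(\nu(y))=\nu(\tilde Ay)$. Starting from $x\ge\nu(x)$, induction gives

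$$
h(x)\ge\nu(\tilde A^qx)\ge\tfrac13\min\{\tilde A^qx,1\}\qquad(0\le x\le1).
$$

The constant extension preserves all required properties. ∎

### 5.2 Stationarity guarantees

**Theorem 5.2** (In-place normalization). *Under Assumption 2.1, fix any depth $q\ge0$ and either polynomial. Let $\Lambda$ be as in Lemma 5.1 and $\chi=1+\sqrt{r/\Lambda}$. Run Algorithm 1 with in-place normalization, rule (U) or (E), and*

$$
\alpha=\frac{\varepsilon^2}{900r\Gamma^2},\qquad D=\frac{\alpha\rho}5,\qquad c=\frac{\Lambda\chi\varepsilon}{4r},\qquad T\ge\frac{300\chi\Delta_{\mathcal L}}{\alpha\rho\varepsilon}.
$$

*Then $\mathbb E\|\nabla\mathcal L(W_\tau)\|_*^{[\rho]}\le\varepsilon$. The number of stochastic gradients needed is thus*

$$
O\left(\Bigl(1+\sqrt{r/\Lambda}\Bigr)\frac{r\Gamma^2\Delta_{\mathcal L}}{\rho\varepsilon^3}\right).
$$

*Proof.* Since $\Delta_{\mathcal L}>\rho\varepsilon/2$, we have $T\ge2/\alpha$. Here $\theta=\chi\varepsilon/(4r)$. By (3), Theorem 4.2 and Lemma 5.1, the expectation is at most

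$$
\frac{120\chi\Delta_{\mathcal L}}{\alpha\rho T}+\frac{192r\alpha\Gamma^2}\varepsilon+\frac\varepsilon4+3\Gamma\sqrt{r\alpha}\le(0.4+0.22+0.25+0.1)\,\varepsilon<\varepsilon. \qquad∎
$$

The smallest depth with $\Lambda\ge r$ gives $\chi\le2$ and $c\le2\varepsilon$. Five tuned steps give $\Lambda>484$, so $\chi<4$ for all $r\le4096$, whatever the accuracy.

**Theorem 5.3** (Standard normalization). *Under Assumption 2.1, let $\varepsilon\le\Gamma$ and fix any floor $c>0$. Run Algorithm 1 with standard normalization, the Taylor polynomial, rule (U) or (E), and*

$$
q=\left\lceil\log_A\left(64r\max\left\{\frac{\bar c}\varepsilon,\frac\Gamma{\bar c}\right\}\right)\right\rceil,\quad
\alpha=\frac{\varepsilon c}{64A^q\Gamma^2},\quad D=\frac{\alpha\rho}5,\quad T\ge\frac{100\Delta_{\mathcal L}}{\alpha\rho\varepsilon}.
$$

*Then $\mathbb E\|\nabla\mathcal L(W_\tau)\|_*^{[\rho]}\le\varepsilon$. The number of stochastic gradients needed is thus*

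$$
O\left(\max\left\{1,\frac{\Gamma\varepsilon}{c\,\bar c}\right\}\frac{r\Gamma^2\Delta_{\mathcal L}}{\rho\varepsilon^3}\right).
$$

*Proof.* Again $T\ge2/\alpha$. The choice of $q$ gives $r\alpha\le\varepsilon^2/(64\Gamma)^2$. By (3), Theorem 4.3 and Lemma 5.1, the expectation is at most

$$
\frac{40\Delta_{\mathcal L}}{\alpha\rho T}+\frac{16\alpha A^q\Gamma^2}c+\frac\varepsilon4+\frac{3\varepsilon}{64}<\varepsilon .
$$

The count follows from $A^q\le64Ar\max\{\bar c/\varepsilon,\Gamma/\bar c\}$ and $\varepsilon\le\Gamma$. ∎

## 6 A lower bound for standard normalization

The extra factor in Theorem 5.3 is a property of the algorithm. We prove this for rule (U) and $D\le\alpha\rho$. This range contains our step size and, for $\beta\ge1/4$, that of Li and Tsuchiya (2026).

**Theorem 6.1.** *There is a universal constant $\kappa>0$ with the following property. Let $r\ge4$, $\bar c\le\kappa\Gamma$ and $\rho\bar c\le\kappa\Delta$. Consider Algorithm 1 with standard normalization, the Taylor polynomial, rule (U), and any $q\ge1$, $\beta\in(0,1)$ and $0<D\le\alpha\rho$. Suppose that*

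$$
A^q\le\frac{\kappa r\Gamma}{\bar c}\qquad\text{or}\qquad T\le\kappa\,\frac{\Gamma\varepsilon}{\bar c^{\,2}}\cdot\frac{r\Gamma^2\Delta}{\rho\varepsilon^3}.
$$

*Then some objective satisfies Assumption 2.1 with exact gradients and $\Delta_{\mathcal L}\le\Delta$, and with probability at least $3/4$,*

$$
\|\nabla\mathcal L(W)\|_*^{[\rho]}\ge2\varepsilon\qquad\text{for every }W\in\operatorname{conv}\{W_0,\dots,W_T\}.
$$

The conclusion covers both iterates and their averages. It matches Theorem 5.3 in every parameter for $\varepsilon\le c\le\sqrt{\Gamma\varepsilon}$, and it gives $\Omega(\rho^{-1}\varepsilon^{-4})$ for all $c\le\varepsilon$.

It also shows that Theorem 5.2 needs the write-back. Take its parameters with the Taylor polynomial and $q=\lceil\log_Ar\rceil$. For small $\varepsilon$ the first alternative holds, so standard normalization fails at every horizon.

### 6.1 Realizing a prescribed momentum sequence

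Take $W_0=0$, and set $\Lambda=A^q$, $k=r-3$ and $g=\Gamma/41$. For $j\le3$, let $E_j$ be the matrix whose only nonzero entry is a one in position $(j,j)$. Let $E_4$ have entries $k^{-1/2}$ in the remaining $k$ diagonal positions and zeros elsewhere. These four matrices are orthonormal. Write $w_j=\langle W,E_j\rangle$.

A *script* is a real sequence $(y_t,z_t)_{t=0}^T$ starting at $(0,0)$. It prescribes

$$
M_t=\mu_t(E_1+E_2)+y_tE_3+z_tE_4,\qquad\mu_t:=4\varepsilon(1-\beta^t),\qquad G_t=\frac{M_t-\beta M_{t-1}}\alpha .
$$

The first two coordinates of $G_t$ equal $4\varepsilon$. Through (1), the script determines a polygonal path with vertices $W_t=\sum_{i\le t}X_i$. Along this path $w_1=w_2$, and $w_2$ strictly decreases after the initial zero step.

Let $\ell_t:=\sum_{i\le t}\langle G_i,X_i\rangle$. Call the script *admissible* if:

- **(a)** $\|G_t\|_F\le g$ for all $t$;
- **(b)** every subarc has Frobenius length at most three times the distance between its endpoints;
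- **(c)** $\ell_t\ge-\Delta/4$ for all $t$.

**Lemma 6.2.** *If an admissible script exists and $\rho\varepsilon\le\Delta/40$, then the conclusion of Theorem 6.1 holds.*

*Proof.* Project the path to the coordinates $(w_2,w_3,w_4)$, and interpolate the values $\ell_t$ linearly along it. The projection shrinks distances on the path by at most $\sqrt2$. By (a) and (b), the interpolant is $L_0$-Lipschitz with $L_0:=5g$. On segment $t$ it agrees with an affine function $a_t$ with gradient

$$
v_t=\bigl(8\varepsilon,\langle G_t,E_3\rangle,\langle G_t,E_4\rangle\bigr),\qquad|v_t|\le L_0 .
$$

Extend the interpolant to an $L_0$-Lipschitz function on $\mathbb R^3$ by McShane's theorem, and let $F_0$ be the maximum of this extension and $-\Delta/4$. By (c), $F_0$ still equals the interpolant on the path. Mollify at radius $\eta$ to obtain a smooth $L_0$-Lipschitz function $F_1\ge-\Delta/4$ with $|F_1-F_0|\le L_0\eta$.

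Let $I_1=\{0\}$. For $t\ge2$, let $I_t$ be the closed central part of projected segment $t$, of relative length $1-1/(4T)$. These compact sets are pairwise disjoint. Choose smooth cutoffs $\zeta_t\in[0,1]$ that equal one near $I_t$, vanish beyond distance $3\eta$ from it, and satisfy $|\nabla\zeta_t|\le1/\eta$. For small $\eta$ their supports are disjoint. Set

$$
F:=F_1+\sum_t\zeta_t\,(a_t-F_1).
$$

On the support of $\zeta_t$ we have $|a_t-F_1|\le7L_0\eta$. Hence $|\nabla F|\le8L_0=40g$, and $F\ge-\Delta/2$ for small $\eta$. Also $F(0)=0$ and $\nabla F=v_t$ on $I_t$.

Choose a nondecreasing, $1$-Lipschitz, continuously differentiable function $\pi\ge-5\rho$ with $\pi(x)=x$ for $x\ge-4\rho$. Define

$$
\mathcal L(W):=4\varepsilon\,\pi(w_1-w_2)+F(w_2,w_3,w_4).
$$

Condition (a) implies $4\sqrt2\,\varepsilon\le g$, so $\|\nabla\mathcal L\|_F\le41g=\Gamma$. The gap is at most $20\rho\varepsilon+\Delta/2\le\Delta$.

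With probability at least $3/4$, every $u_t$ falls in the central part of $[0,1]$. On this event, induction shows that the oracle returns the prescribed $G_t$, so the algorithm follows the script. Every $W$ in the convex hull of the path then has $w_1=w_2$.

For such $W$, the quantity $\langle\nabla\mathcal L(Y),E_1\rangle$ is nonnegative for all $Y$ and equals $4\varepsilon$ when $\|Y-W\|_{\rm op}\le2\rho$. By Markov's inequality, every distribution in Definition 2.2 gives this ball mass at least $1/2$. Since $\|E_1\|_{\rm op}=1$, the claim follows. ∎

### 6.2 Proof of Theorem 6.1

We take $\kappa$ small enough for all numerical conditions below, including $g\ge96\varepsilon$. Set

$$
\alpha_0:=\frac{3840\,\varepsilon\bar c}{\Lambda g^2},\qquad\kappa_0:=\frac1{16\cdot10^8}.
$$

We give an admissible script in each of three cases.

**Case 1: $\alpha\ge\alpha_0$.** We use the alternating sequence from the classical counterexample to follow-the-leader. Let $t_0=\lceil1/\alpha\rceil$ and $b=\min\{\alpha g/4,8\varepsilon\}$. Set $z_t=0$ throughout, $y_t=0$ for $t<t_0$, and $y_t=(-1)^{t-t_0}b$ for $t\ge t_0$.

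The third coordinate of $G_t$ has magnitude at most $2b/\alpha\le g/2$, which gives (a).

For $t\ge t_0$ we have $\mu_t\ge2\varepsilon\ge b/4$, so $h(b/C_t)\le4h(\mu_t/C_t)$ by monotonicity and concavity. The length of a subarc is thus at most $\sqrt{18}$ times its decrease in $w_2$. The distance between its endpoints is at least $\sqrt2$ times that decrease. This gives (b).

The first $t_0$ steps lower $\ell_t$ by at most $8\varepsilon Dt_0\le16\rho\varepsilon$. For $t\ge t_0$,

$$
\frac{\langle G_{t+1},X_{t+1}\rangle}D=\frac{(1+\beta)b}\alpha\,h(b/C_t)-8\varepsilon\,h(\mu_t/C_t).
$$

If $b=8\varepsilon$, this is nonnegative because $b\ge\mu_t$. Otherwise $b=\alpha g/4$. Since $C_t\le10\bar c$, the first term is then at least

$$
\frac g{12}\min\left\{\frac{\Lambda\alpha g}{40\bar c},\,1\right\}\ge8\varepsilon .
$$

So $\ell_t$ never decreases after time $t_0$, which gives (c).

**Case 2: $\alpha<\alpha_0$ and $\Lambda\le\kappa_0r\Gamma/\bar c$.** Set

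$$
R=60\bar c,\qquad\omega=\min\{1,k/\Lambda\},\qquad B=\frac R{10}\sqrt{\frac\omega\Lambda},\qquad K=\left\lceil\frac{12R}{\alpha g}\right\rceil .
$$

Since $\alpha<\alpha_0\le R/g$, we have $\alpha K\le13R/g$. Move $(y_t,z_t)$ from $(0,0)$ to $(R,0)$, and then repeatedly around the rectangle

$$
(R,0)\to(4R,0)\to(4R,B)\to(R,B)\to(R,0).
$$

Each side, including the initial one, takes $K$ equal steps.

We have $\|G_t\|_F\le g/4+5R+6\varepsilon\le g$, which gives (a). All momentum coordinates are nonnegative, so the path is monotone in four orthonormal coordinates. This gives (b) with factor two.

For (c), let

$$
P_t=h(y_t/C_t),\qquad Q_t=\sqrt k\,h\bigl(z_t/(\sqrt k\,C_t)\bigr)\le\Lambda z_t/C_t .
$$

Since $z_t>0$ only when $y_t\ge R$, we have $z_tQ_t\le\Lambda B^2/R=R\omega/100$. Hence $8\varepsilon+y_tP_t+z_tQ_t\le5R$, and

$$
\ell_{t+1}-\ell_t\ge-\frac D\alpha\Bigl[(y_{t+1}-y_t)P_t+(z_{t+1}-z_t)Q_t\Bigr]-5DR. \tag{9}
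$$

On the rectangle, $y_t\le C_t\le1.01y_t$. We sum the bracket in (9) over each side.

- On the first side, $P_t\le1$, so the sum is at most $3R$.
- On the second side, $Q_t\le\Lambda z_t/(4R)$, so the sum is at most $\Lambda B^2/(8R)$.
- On the third side, Lemma 5.1 gives $P_t\ge1-100^{-\Lambda}$, so the sum is at most $-3R(1-100^{-\Lambda})$.
- On the fourth side, $u:=\Lambda z_t/(\sqrt k\,C_t)\le1/10$, so $1-e^{-u}\ge0.95u$ and $Q_t\ge0.94\Lambda z_t/R$. The sum is at most $-0.47\Lambda B^2/R$.

Since $q\ge1$, we have $\Lambda\ge15/8$, and so $3\cdot100^{-\Lambda}\le0.0011/\Lambda\le0.0011\,\omega$. The four sums therefore total at most $-R\omega/500$. By (9), a full lap changes $\ell_t$ by at least

$$
\frac{DR}\alpha\left(\frac\omega{500}-20\alpha K\right)\ge\frac{DR}\alpha\left(\frac\omega{500}-\frac{260R}g\right)\ge0 .
$$

The last inequality holds because $k\ge r/4$, the case hypothesis and $\bar c\le\kappa\Gamma$ give $\omega\ge4\cdot10^8\,\bar c/\Gamma$.

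Again by (9), the initial side and one unfinished lap lower $\ell_t$ by at most

$$
\frac D\alpha\left(4R+\frac R{100}+25R\alpha K\right)\le6\rho R\le\frac\Delta4 .
$$

This gives (c).

**Case 3: $\alpha<\alpha_0$ and $\Lambda>\kappa_0r\Gamma/\bar c$.** For $\kappa\le\kappa_0$, the first alternative of the theorem fails, so the bound on $T$ holds. The two case hypotheses give

$$
\alpha<\frac{3840\cdot41^2}{\kappa_0}\cdot\frac{\varepsilon\bar c^{\,2}}{r\Gamma^3}.
$$

Thus $T\le\Delta/(32\alpha\rho\varepsilon)$ for small $\kappa$. Take $y_t=z_t=0$. Conditions (a) and (b) are immediate, and $\ell_t\ge-8\varepsilon DT\ge-\Delta/4$.

In each case Lemma 6.2 completes the proof. ∎

## 7 Conclusion

With in-place Frobenius normalization, Muon keeps the rate $\rho^{-1}\varepsilon^{-3}$ at any fixed depth, with tuned coefficients and without bounded gradients. With standard normalization and Taylor coefficients, the complexity is governed by the floor, and the threshold is $c\asymp\sqrt{\Gamma\varepsilon}$.

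Some differences from deployed Muon remain. The write-back is a change to the algorithm, and our guarantee for the tuned polynomial requires it. Both upper bounds use momentum close to one and a random query point or step length, and they omit Nesterov momentum and weight decay. The lower bound concerns constant parameters, rule (U) and $D\le(1-\beta)\rho$. Whether it extends to arbitrary schedules is open.
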